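# Global Stability of Islanded AC Microgrids with Saturating Inverters and Monotone Loads: One Anti-Windup Law for All Passivating Linear Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract**—Passivity-based voltage control stabilizes an islanded AC microgrid (ImG) of any topology, provided that its inverters can produce any voltage. This paper removes that proviso. We consider averaged, balanced ImGs in a common *dq* frame, with dynamic RLC lines and monotone static loads, at least one of them strongly monotone. Each distributed generation unit (DGU) may use any linear feedback of its filter current and terminal voltage that stabilizes a resistive load and achieves equilibrium-independent passivity (EIP) with a positive definite quadratic storage function. We give an explicit local anti-windup law under which every such ImG has a globally asymptotically stable equilibrium, whether or not the references are feasible. If the controller has no direct feedthrough of the terminal voltage, the law uses the full voltage range, acts only when a limit is reached, and preserves EIP. Otherwise, it reserves an arbitrarily small voltage margin and preserves the small-signal behavior inside the remaining limits. In this second case, we prove that no locally Lipschitz controller with bounded output and the same feedthrough achieves EIP. For circular voltage limits, the law also bounds the transient current as long as the terminal voltage stays below the inverter limit.

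## I. Introduction

An ImG must regulate voltage and frequency without a main grid, while DGUs and loads connect and disconnect. Its primary controllers should therefore be designed from local data and work in any network. Strehle *et al.* [1] showed that EIP provides such a design rule. If all DGUs, lines and loads are EIP with positive definite storage functions, every ImG equilibrium is stable. Different controllers, such as the port-Hamiltonian design of [1] and the PI design of [2], can then share one network.

A real inverter has a bounded output voltage, and plug-in events and faults drive it to that bound. Saturation is addressed in [1, Proposition 4], independently of the controller, by freezing the inverter voltage at a corner of its range. This leaves out the windup of controller states, the saturation of a single axis, and the transitions into and out of saturation. Whether the freedom to use *any* passivating controller survives these effects has remained open.

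Later work follows two main directions. The first relaxes passivity to obtain less conservative decentralized certificates, mostly for linearized models [3]–[5]. The second handles constraints for particular controllers, such as PID passivity-based control of converters [6], dissipativity-based control of DC microgrids [7], and grid-forming control with current limiting [8].

The closest general theory is linear anti-windup synthesis [9], [10]. In particular, [10] shows that a static compensator exists when a stable linear plant and its unconstrained closed loop have compatible quadratic Lyapunov functions. The compensator is computed from strict matrix inequalities that involve a model of the plant. Here, the plant includes an unknown network with nonlinear loads and other saturating DGUs.

This paper makes four contributions, all for the model of Section II.

*First*, we show that the usual treatments of saturation do not give a global guarantee. For every tuning of the port-Hamiltonian controller of [1], clipping can prevent the voltage from ever settling, under mild conditions on the filter. Axis-wise back-calculation can create a second equilibrium (Proposition 1).

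*Second*, we give one anti-windup law for all passivating linear controllers, of any order. It makes every ImG with monotone loads, at least one of them strongly monotone, globally asymptotically stable (Theorem 1). The law has no additional states and needs no network data. Controllers with direct voltage feedthrough must reserve a voltage margin, which can be arbitrarily small.

*Third*, we determine when EIP can survive saturation. Among locally Lipschitz modifications that keep the small-signal behavior, this is possible if and only if the voltage feedthrough is zero (Theorem 2). The port-Hamiltonian tuning simulated in [1] violates this condition. Theorem 1 therefore cannot be obtained by making each DGU EIP.

*Fourth*, for circular voltage limits and terminal voltages below the limit, we bound the transient current independently of the controller. Up to terms due to filter losses, the bound is optimal within a class of incrementally passive modifications (Theorem 3).

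The design uses several known ideas. Driving a controller with a modified signal goes back to the conditioning technique [11]. Wave variables are standard in teleoperation [12], [13], and virtual impedances in current limiting [14]. The stability proof uses Krasovskii passivity [15]. The key observation here is that every passivating controller has a normal form in which, apart from its feedthrough, the *inverter command itself* is an outgoing wave. Clipping a wave can only dissipate energy.

### A. Preliminaries and notation

*1) Vectors and functions:* All *dq* signals lie in $\mathbb R^2$, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. The rotation by $90^\circ$ is denoted by $j$, so complex numbers act as $2\times2$ matrices and $\langle a,ja\rangle=0$. The identity matrix is $\mathbb 1$. The symbol $\Delta$ denotes the difference of a quantity between two points or two solutions. In estimates, $c$ is a positive constant that may change from line to line.

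*2) Monotone maps:* A map $\ell$ is *monotone* if $\langle\Delta v,\Delta\ell\rangle\ge0$. It is *strongly monotone* if $\langle\Delta v,\Delta\ell\rangle\ge g|\Delta v|^2$ for some $g>0$. For a nonempty compact convex set $U$, let $\Pi_U$ be the Euclidean projection and $h_U$ the support function. We use the following facts from [16].

- With $q=u-\sigma$, the equality $\sigma=\Pi_U(u)$ is equivalent to $\sigma\in\partial h_U(q)$. Two such pairs satisfy $|\Delta u|^2\ge|\Delta\sigma|^2+|\Delta q|^2$.
- Continuous monotone maps on $\mathbb R^2$ and subdifferentials of proper closed convex functions are maximal monotone. So is the sum of two maximal monotone operators if one has full domain.
- A maximal, strongly monotone operator has exactly one zero.

*3) Passivity:* Consider a system with input $d$ and output $v$. It is *passive with respect to an equilibrium* if a nonnegative storage function $S$ vanishes there and satisfies $\dot S\le\langle d-\bar d,v-\bar v\rangle$. It is *EIP* if this holds for every equilibrium. *Incremental passivity* uses the supply rate $\langle\Delta d,\Delta v\rangle$ for any two solutions, and *Krasovskii passivity* uses $\langle\dot d,\dot v\rangle$.

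## II. Modeling and Problem Formulation

We first describe the ImG and the class of nominal controllers. We then show what saturation can do and state the control problem.

### A. Islanded AC Microgrid Model

As in [1], signals are balanced, inverters are averaged, and all *dq* frames rotate synchronously at $\omega_0>0$. The ImG is a connected graph with nodes $n$, lines $l$ and incidence matrix $M$. The nodes in a set $\mathcal D$ carry one DGU each. The dynamics are

$$C_n\dot v_n=-j\omega_0C_nv_n-\ell_n(v_n)+I_n+d_n,\qquad d_n=-\sum_lM_{nl}i_l,\tag{1a}$$

$$L_l\,\frac{di_l}{dt}=-(R_l+j\omega_0L_l)\,i_l+\sum_nM_{nl}v_n,\tag{1b}$$

$$L_n\dot I_n=-Z_nI_n-v_n+\sigma_n,\qquad Z_n=R_n+j\omega_0L_n,\quad n\in\mathcal D.\tag{1c}$$

Here $v_n$ is the node voltage, $i_l$ the line current and $\ell_n$ the load current. The filter current is $I_n$, with $I_n=0$ for $n\notin\mathcal D$. Filter and line capacitances are lumped into $C_n$. All resistances, inductances and capacitances are positive.

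The inverter voltage must satisfy $\sigma_n\in U_n$, where $U_n$ is compact and convex with nonempty interior. Examples are the box of [1] and the disc given by a modulation limit.

**Assumption 1.** Each $\ell_n:\mathbb R^2\to\mathbb R^2$ is locally Lipschitz and monotone, possibly zero. At least one load, say $\ell_1$, is strongly monotone with constant $g$.

*Remark 1:* Monotonicity is the EIP property of a static load. The conditions of [1], [17] for ZIP and exponential loads depend on the voltage. Suppose that the Jacobian of such a load has a positive definite symmetric part in a compact band of positive voltage amplitudes. If the load is continued as a constant impedance outside the band, it is strongly monotone on $\mathbb R^2$. A constant power demand that persists down to zero voltage is not covered.

### B. Nominal Controllers

We drop the index $n$ when discussing one DGU. A nominal controller has the form

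$$\dot\xi=A_c\xi+B_II+B_vv+b_c,\qquad u=K_\xi\xi+K_II+K_vv+u_c,\tag{2}$$

with a state $\xi$ of any dimension. The references enter through the constants $b_c$ and $u_c$. We call $K_v$ the *voltage feedthrough*. The *nominal DGU* consists of (1a) without load, (1c) and (2), with $\sigma=u$.

**Definition 1.** Controller (2) is *passivating* if

1. the nominal DGU is EIP from $d$ to $v$ with a positive definite quadratic storage function, and
2. for some $G>0$, the nominal DGU with $d=-Gv$ has an asymptotically stable equilibrium.

Exact voltage regulation is not required, so voltage–current droop is allowed.

### C. Problem Formulation

For every tuning, the port-Hamiltonian controller of [1] is the case $\Gamma=0$ of

$$\dot\xi=v-v^*+\Gamma(u-\sigma),\qquad u=-K\xi+K_II+K_vv+u_c,\tag{3}$$

where $K$ is diagonal and positive definite. A positive diagonal $\Gamma$ adds the usual back-calculation.

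**Proposition 1.** Let $U=[-s_1,s_1]\times[-s_2,s_2]$ and $\sigma=\Pi_U(u)$, with $u$ given by (3) and arbitrary $K_I$, $K_v$, $u_c$.

(a) Let $\Gamma=0$. Assume that $R|v^*|<\omega_0L\min(s_1,s_2)$ and that the filter capacitance is below $1/(\omega_0^2L)$. Then there is a shunt RC load for which an unsaturated equilibrium with $v=v^*$ exists, but $v(t)$ has no limit for a nonempty open set of initial states.

(b) Let $\Gamma$ be diagonal and positive definite. Then there is an affine, strongly monotone load for which an unsaturated equilibrium with $v=v^*$ coexists with an equilibrium with $v\ne v^*$.

*Proof:* Write $X=\omega_0L$.

(a) With load conductance $G$ and total capacitance $C$, the state $y=(I,v)$ obeys a Hurwitz system $\dot y=A_py+B_p\sigma$, $v=C_py$. Its static gain $H$ satisfies

$$H^{-1}=1+RG-X\omega_0C+j(XG+R\omega_0C).$$

Take $G$ small and $\omega_0C$ slightly above $(1+RG)/X$. Then $H=-\eta-j\beta$, where $\beta$ is close to $X/R$ and $\eta>0$ is as small as we wish. The point $\bar\sigma=H^{-1}v^*$ lies in the interior of $U$, which gives the unsaturated equilibrium. Put $m=\min_i(s_i-|\bar\sigma_i|)$ and arrange that $2\eta\max_is_i\le\beta m/2$.

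The variable $z=C_pA_p^{-1}y-\xi$ satisfies

$$\dot z=(\eta+j\beta)(\sigma-\bar\sigma).$$

For $|y(0)|<1$, the state $y$ is uniformly bounded, and hence so is $u-Kz$. There is thus a $z_0>0$ such that $\sigma_i=s_i\operatorname{sgn}z_i$ whenever $|z_i|\ge z_0$. It follows that

$$-\operatorname{sgn}(z_2)\,\dot z_1\ge\tfrac12\beta m\ \text{ if }|z_2|\ge z_0,\qquad \operatorname{sgn}(z_1)\,\dot z_2\ge\tfrac12\beta m\ \text{ if }|z_1|\ge z_0.$$

Outside the square $[-z_0,z_0]^2$, the point $z$ therefore circulates counterclockwise. It alternates between the half-strips around the axes and the four corner regions.

Consider $N(z)=\sum_i(s_i|z_i|-\bar\sigma_iz_i)$, which is bounded above and below by positive multiples of $|z|$. Crossing a half-strip takes a bounded time and changes $N$ by a bounded amount. In a corner region, $\dot N=\eta|\sigma-\bar\sigma|^2\ge2\eta m^2$. Since $\dot z$ is bounded, the time needed to cross a corner region grows at least linearly with the value of $N$ at entry.

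For large $N(z(0))$, the gains thus exceed the losses, and both $N$ and the crossing times tend to infinity. The input $\sigma$ rests at each vertex of $U$ for longer and longer periods. Hence $v$ has the four distinct limit points $H(\pm s_1,\pm s_2)^\top$.

(b) For small $\varepsilon>0$, set

$$\bar\sigma=(s_1-\varepsilon,\ s_2/2)^\top,\qquad\sigma'=(s_1,0)^\top,\qquad v'=v^*-(\varepsilon,0)^\top.$$

Let $\bar I=Z^{-1}(\bar\sigma-v^*)$ and $I'=Z^{-1}(\sigma'-v')$. Since $K$ is invertible, both $(v^*,\bar I)$ and $(v',I')$ are steady states of (1c) and (3). The commands are $u=\bar\sigma$ and $u=\sigma'+\Gamma^{-1}(v^*-v')$, respectively. Moreover,

$$\langle v^*-v',\bar I-I'\rangle=\frac{\varepsilon\,(Xs_2/2-2R\varepsilon)}{R^2+X^2}>0.$$

Thus $\bar I-I'=Y(v^*-v')$ for a complex number $Y$ with positive real part. The load $\ell(v)=\bar I+Y(v-v^*)-j\omega_0Cv$ makes both steady states equilibria. ∎

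The capacitor in (a) is very large, but a plug-and-play guarantee must hold for all parameters. This leads to the following problem.

**Problem 1.** Modify any passivating controller, using local data only, so that $\sigma\in U$ at all times and the nominal behavior is retained away from the limits. Every ImG that satisfies Assumption 1 should then have a globally asymptotically stable equilibrium, for all constant references.

## III. Control Design

We first bring all passivating controllers into a common form. The anti-windup law is then stated in that form.

### A. Normal Form of Passivating Controllers

**Lemma 1.** Let (2) be passivating. Then $K_v$ is symmetric and $K_v\prec\mathbb 1$. Put $L_e=L(\mathbb 1-K_v)^{-1}$ and $x=\xi+B_vL_eI$. There are affine maps $f$ and $k$ such that the nominal DGU satisfies

$$\dot x=f(x,I),\qquad L_e\dot I=-ZI-v+k(x,I),\tag{4}$$

$$u=k(x,I)+K_v\big(v+ZI-k(x,I)\big).\tag{5}$$

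Furthermore, there is a matrix $Q\succ0$ such that any two points $(x,I)$ satisfy

$$\langle\Delta x,Q\Delta f\rangle+\langle\Delta I,\Delta k\rangle\le R|\Delta I|^2.\tag{6}$$

The pair of Jacobians $(f_x,k_x)$ is detectable.

*Proof:* We work with deviations from an equilibrium. The dissipation inequality is affine in $d$, so the coefficient of $d$ must vanish. This gives $\partial S/\partial v=Cv$, and hence

$$S=\tfrac12C|v|^2+S_1(I,\xi),\qquad\dot S_1\le-\langle v,I\rangle.$$

Let $P\succ0$ be the Hessian of $S_1$. The last inequality is affine in $v$, so

$$PE=-\begin{bmatrix}\mathbb 1\\0\end{bmatrix},\qquad\text{where }E=\begin{bmatrix}(K_v-\mathbb 1)/L\\B_v\end{bmatrix}.$$

Thus $E$ has rank two, and $(\mathbb 1-K_v)^\top/L=E^\top PE$ is symmetric and positive definite.

By the choice of $x$, the coefficient of $v$ in $\dot x$ is zero. Multiplying (1c) by $L_e/L$ gives the second equation of (4), and solving (1c) for $u$ gives (5).

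In the coordinates $(I,x)$, the matrix $E$ has the blocks $-L_e^{-1}$ and $0$. Therefore $P=\operatorname{diag}(L_e,Q)$ with $Q\succ0$, and $\dot S_1\le-\langle v,I\rangle$ becomes (6).

Finally, any solution of $\dot x=f_xx$ with $k_xx\equiv0$ gives a solution of the loaded nominal DGU with $I\equiv v\equiv0$. It tends to zero by Definition 1. ∎

### B. Anti-Windup Law

The law uses three limiters.

*1) Feedthrough limiter:* Let $e_1,e_2$ be orthonormal eigenvectors of $K_v$, with eigenvalues $\lambda_1,\lambda_2<1$. For $b>0$, let $\operatorname{clip}_b$ be the projection onto $[-b,b]$, and define

$$\rho(p)=\sum_{i=1}^2\lambda_i\operatorname{clip}_b\big(\langle e_i,p\rangle\big)\,e_i.\tag{7}$$

Then $|\rho|\le r:=b(\lambda_1^2+\lambda_2^2)^{1/2}$.

*2) Voltage limiter:* Choose a nonempty compact convex set $U_0$ with $U_0+\rho(\mathbb R^2)\subseteq U$. If $K_v=0$, one may take $U_0=U$. Otherwise, any nonempty compact convex subset of the interior of $U$ is allowed once $b$ is small enough.

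*3) Current limiter:* Choose $0<I_0<I_b$ and $\psi_0>0$, and let

$$\psi(J)=\psi_0\,\frac{\max(|J|-I_0,0)}{I_b-|J|}\,\frac{J}{|J|}\qquad\text{for }|J|<I_b,\tag{8}$$

with $\psi(0)=0$. We require that the nominal DGU has a steady state with $|I|<I_b$ for some constant $d$. This is no restriction for a controller that regulates the voltage at every constant current. To omit the limiter, set $\psi=0$ and $I_0=I_b=\infty$.

The anti-windup law is

$$J=I+\frac{q}{2R},\qquad u_0=k(x,J)-\psi(J),\qquad\sigma_0=\Pi_{U_0}(u_0),\qquad q=u_0-\sigma_0,\tag{9a}$$

$$\dot x=f(x,J),\qquad p=v+ZI-\sigma_0,\qquad\sigma=\sigma_0+\rho(p).\tag{9b}$$

The controller thus sees the current $J$ instead of $I$. The two differ by the clipped part $q$ of the command, divided by twice the filter resistance. By construction, $\sigma\in U$.

**Lemma 2.** For each $(x,I)$, the equations (9a) have a unique solution, and it is locally Lipschitz in $(x,I)$. With $f$ evaluated at $(x,J)$, any two solutions satisfy

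$$\langle\Delta x,Q\Delta f\rangle+\langle\Delta I,\Delta\sigma_0\rangle\le R|\Delta I|^2-\frac{|\Delta q|^2}{4R}-\langle\Delta J,\Delta\psi\rangle.\tag{10}$$

*Proof:* Equations (9a) are equivalent to

$$0\in\Big[q-k\big(x,I+\tfrac q{2R}\big)\Big]+\psi\big(I+\tfrac q{2R}\big)+\partial h_{U_0}(q).$$

By (6) with $\Delta x=0$, the bracket is strongly monotone in $q$ with constant $1/2$. The map $\psi$ is either zero or the gradient of a convex function that tends to infinity at $|J|=I_b$. In both cases it is maximal monotone. The first and third terms have full domain, so the sum has exactly one zero.

To prove (10), note that the choice of $J$ leaves the wave

$$a=2RI-\sigma_0=2RJ-u_0$$

unchanged. Consequently,

$$R|\Delta I|^2-\langle\Delta I,\Delta\sigma_0\rangle=\frac{|\Delta a|^2-|\Delta\sigma_0|^2}{4R},\qquad R|\Delta J|^2-\langle\Delta J,\Delta u_0\rangle=\frac{|\Delta a|^2-|\Delta u_0|^2}{4R}.$$

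Since $|\Delta u_0|^2\ge|\Delta\sigma_0|^2+|\Delta q|^2$, the first expression exceeds the second by at least $|\Delta q|^2/(4R)$. By (6) at the points $(x,J)$, the second expression is at least $\langle\Delta x,Q\Delta f\rangle+\langle\Delta J,\Delta\psi\rangle$. This gives (10).

Now let $(x,I)$ range over a bounded set. If $I_b<\infty$, then $J$, $q=2R(J-I)$ and $\psi(J)=k-\sigma_0-q$ are bounded. Thus $J$ stays in a closed disc on which $\psi$ is Lipschitz. With or without the current limiter, writing $\delta=|\Delta x|+|\Delta I|$, we obtain

$$|\Delta f|+|\Delta\sigma_0|\le c(\delta+|\Delta q|).$$

Then (10) yields $|\Delta q|^2\le c\,\delta(\delta+|\Delta q|)$, and so $|\Delta q|\le c\,\delta$. ∎

**Proposition 2.** The law (9) coincides with the nominal controller wherever

$$k(x,I)\in U_0,\qquad|I|\le I_0,\qquad\rho(p)=K_vp.$$

These conditions hold near every nominal equilibrium with $u\in\operatorname{int}U_0$ and $|I|<I_0$. If $K_v=0$ and $U_0=U$, they reduce to $u\in U$ and $|I|\le I_0$.

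*Proof:* Under the first two conditions, $q=0$ solves (9a), so $J=I$ and $\sigma_0=k(x,I)$. The third condition and (5) give $\sigma=u$. At a nominal equilibrium, (4) and (5) give $p=0$ and $k=u$. ∎

*Remark 2:* In the original controller state, (9b) reads

$$\dot\xi=A_c\xi+B_II+B_vv+b_c+\frac{f_I\,q}{2R}+B_v(\mathbb 1-K_v)^{-1}(u-\sigma),$$

where $f_I=\partial f/\partial I$ and $u$ is given by (2). The law therefore adds two static corrections to the existing controller. Both vanish under the conditions of Proposition 2.

## IV. Modular Stability Analysis

Section IV-A gives the passivity properties of a single DGU, and Section IV-B solves Problem 1. Section IV-C shows why EIP cannot serve for this purpose in general. Section IV-D treats the current limit.

### A. Passivity of Saturating DGUs

By (1c) and (9b), we have $L\dot I=-p+\rho(p)$. Define

$$\Theta(p)=\frac1L\sum_{i=1}^2\int_0^{\langle e_i,p\rangle}\big(t-\lambda_i\operatorname{clip}_b(t)\big)\,dt,$$

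so that $\nabla\Theta(p)=-\dot I$. Because $\lambda_i<1$, the quantities $\Theta(p)$, $|p|^2$ and $|\dot I|^2$ are bounded by constant multiples of each other.

**Proposition 3.** Consider a DGU with the law (9).

(a) For any locally Lipschitz terminal voltage, and for almost all times,

$$\frac d{dt}\Big(\Theta(p)+\tfrac12\langle\dot x,Q\dot x\rangle\Big)\le-\langle\dot v,\dot I\rangle-\frac{|\dot q|^2}{4R}.\tag{11}$$

(b) If $K_v=0$, the DGU is incrementally passive from $d$ to $v$ with its nominal storage function

$$S=\tfrac12C|\Delta v|^2+\tfrac12L|\Delta I|^2+\tfrac12\langle\Delta x,Q\Delta x\rangle.\tag{12}$$

*Proof:* (a) By Lemma 2, the signals $q$, $\sigma_0$, $p$ and $\dot x$ are locally Lipschitz in time. Apply (10) at the times $t+h$ and $t$, drop the nonpositive last term, divide by $h^2$, and let $h\to0$. For almost all $t$, this gives

$$\langle\dot x,Q\ddot x\rangle+\langle\dot I,\dot\sigma_0\rangle\le R|\dot I|^2-\frac{|\dot q|^2}{4R}.$$

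On the other hand,

$$\dot\Theta=-\langle\dot I,\dot p\rangle=-\langle\dot I,\dot v\rangle-R|\dot I|^2+\langle\dot I,\dot\sigma_0\rangle.$$

Combining the two relations yields (11).

(b) Here $\sigma=\sigma_0$. Equations (1a) and (1c) without load give

$$\dot S=\langle\Delta d,\Delta v\rangle-R|\Delta I|^2+\langle\Delta I,\Delta\sigma\rangle+\langle\Delta x,Q\Delta\dot x\rangle.\tag{13}$$

By (10), this is at most $\langle\Delta d,\Delta v\rangle$. ∎

### B. Global Stability of a Modular Islanded AC Microgrid

**Theorem 1.** Consider an ImG (1) of arbitrary connected topology that satisfies Assumption 1. Let each DGU have its own passivating controller, constant references and limits, and let it apply the law (9). Then the ImG has exactly one equilibrium, and this equilibrium is globally asymptotically stable.

If the ImG without limits has an equilibrium with $u_n\in U_{0,n}$ and $|I_n|\le I_{0,n}$ for all $n\in\mathcal D$, the two equilibria coincide.

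*Proof:* By Lemma 2, the closed-loop vector field is locally Lipschitz. We proceed in five steps.

*Step 1: Lyapunov function.* Regarding the derivatives as functions of the state, define

$$W=\sum_n\tfrac12C_n|\dot v_n|^2+\sum_l\tfrac12L_l\Big|\frac{di_l}{dt}\Big|^2+\sum_{n\in\mathcal D}\Big(\Theta_n(p_n)+\tfrac12\langle\dot x_n,Q_n\dot x_n\rangle\Big).$$

This function is continuous. It is bounded above and below by positive multiples of the squared norm of the vector field.

Differentiate (1a) and (1b) along a solution. The terms containing $M$ cancel in $\dot W$, and the terms $\langle\dot v_n,\dot I_n\rangle$ cancel against (11). Monotonicity of the loads then gives, almost everywhere,

$$\dot W\le-g|\dot v_1|^2-\sum_lR_l\Big|\frac{di_l}{dt}\Big|^2-\sum_{n\in\mathcal D}\frac{|\dot q_n|^2}{4R_n}.\tag{14}$$

Every solution therefore has a bounded derivative and exists for all $t\ge0$.

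*Step 2: The electrical states are bounded.* Let $y=(v,i,I)$. Take the inner products of (1a), (1b) and (1c) with $v_n$, $i_l$ and $I_n$, and add them. Since $\dot y$ and $\sigma$ are bounded, we get

$$g|v_1|^2+\sum_lR_l|i_l|^2+\sum_{n\in\mathcal D}R_n|I_n|^2\le c|y|.$$

By (1b) and connectedness, $|v|\le c(1+|v_1|+|i|)$. Hence $|y|^2\le c(1+|y|)$, and $y$ is bounded.

*Step 3: The controller states are bounded.* Fix a DGU. By the choice of $I_b$, there is a point $(x^\circ,J^\circ)$ with $f(x^\circ,J^\circ)=0$ and $|J^\circ|<I_b$. Computing $u_0^\circ$, $\sigma_0^\circ$, $q^\circ$ and $I^\circ=J^\circ-q^\circ/(2R)$ from it gives a solution of (9a).

If the current limiter is present, then $\langle J-J^\circ,\psi(J)\rangle\ge(|J|-|J^\circ|)\,|\psi(J)|$, and $\psi$ is bounded away from the circle $|J|=I_b$. Thus, with or without the limiter, there is an $\varepsilon>0$ such that

$$\langle J-J^\circ,\psi(J)-\psi(J^\circ)\rangle\ge\varepsilon|\psi(J)|-c.$$

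Since $I$ and $\sigma_0$ are bounded, (10) shows that $N_1=\frac12\langle x-x^\circ,Q(x-x^\circ)\rangle$ satisfies

$$\dot N_1\le c-\varepsilon\big(|q|+|\psi(J)|\big).$$

By detectability, choose $F$ such that $A=f_x+Fk_x$ is Hurwitz. Because $k_xx=\sigma_0+q+\psi(J)-k(0,J)$, we can write

$$\dot x=Ax+w,\qquad|w|\le c\big(1+|q|+|\psi(J)|\big).$$

Let $P\succ0$ solve $A^\top P+PA=-\mathbb 1$, and put $N_2=(1+\langle x,Px\rangle)^{1/2}$. For some $\varepsilon'>0$,

$$\dot N_2\le-\varepsilon'N_2+c\big(1+|q|+|\psi(J)|\big).$$

For small $\theta>0$, the radially unbounded function $N_1+\theta N_2$ has derivative at most $c-\theta\varepsilon'N_2$. This is negative outside a bounded set, so $x$ is bounded.

*Step 4: All limit points are equilibria.* The $\omega$-limit set of a solution is nonempty, compact and invariant, and $W$ is constant on it. Consider a solution inside this set. By (14), the signals $v_1$, $i_l$ and $q_n$ are constant. Then all $v_n$ are constant by (1b) and connectedness, and all $I_n$ are constant by (1a).

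At each DGU, it follows that $p=0$. Hence $\sigma_0=v+ZI$, $J$ and $k(x,J)=\sigma_0+q+\psi(J)$ are constant. Therefore $k_x\dot x=0$ and $\ddot x=f_x\dot x$, and detectability gives $\dot x\to0$. Since $W$ is constant, $W=0$. The limit set thus consists of equilibria. In particular, an equilibrium exists.

*Step 5: Uniqueness and stability.* At an equilibrium, $f=0$ and $\sigma_0=v+ZI$. For two equilibria, (10) therefore gives $\langle\Delta v_n,\Delta I_n\rangle\le-|\Delta q_n|^2/(4R_n)$. Equations (1a) and (1b) give

$$\sum_{n\in\mathcal D}\langle\Delta v_n,\Delta I_n\rangle\ge g|\Delta v_1|^2+\sum_lR_l|\Delta i_l|^2.$$

Hence $\Delta v_1$, $\Delta i$ and $\Delta q$ vanish. As in Step 4, so do $\Delta v$, $\Delta I$, $\Delta J$ and $k_x\Delta x$. We also have $f_x\Delta x=0$, so $\Delta x=0$ by detectability.

The equilibrium is thus unique and attracts every solution. The function $W$ is continuous, nonincreasing along solutions, and zero only at this equilibrium, which proves Lyapunov stability. The last claim follows from Proposition 2, since $p=0$ at a nominal equilibrium. ∎

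*Remark 3:* Because the result is global, it applies from whatever state a fault or a plug-in operation leaves behind. The existence of the equilibrium is a conclusion, so no higher-level controller has to keep the references feasible.

### C. Equilibrium-Independent Passivity under Saturation

**Theorem 2.** Let (2) be passivating.

(a) If $K_v=0$, the DGU with the law (9) is EIP with its nominal storage function. This includes the saturated equilibria.

(b) Let $K_v\ne0$. Consider any controller $\dot z=\phi(z,I,v)$, $\sigma=\kappa(z,I,v)\in U$, with $\phi$ and $\kappa$ locally Lipschitz. Let $(\bar z,\bar I,\bar v)$ be an equilibrium of the DGU at which $\partial\kappa/\partial v=K_v$. Then the DGU is not passive with respect to this equilibrium.

*Proof:* Part (a) follows from Proposition 3(b).

For (b), suppose that the DGU is passive, and let it start at the equilibrium. Any smooth voltage that begins and ends at $\bar v$ can be imposed through $d$. The capacitor then stores no net energy, so

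$$-\int\langle v-\bar v,I-\bar I\rangle\,dt\ge0.\tag{15}$$

By continuous dependence on the input, (15) also holds for piecewise constant voltages.

Define $\chi(w)=w-\kappa(\bar z,\bar I,\bar v+w)+\kappa(\bar z,\bar I,\bar v)$. Apply $v=\bar v+w_1$ for a time $\varepsilon t_1$, and then $v=\bar v+w_2$ for a time $\varepsilon t_2$. During these pulses, $L\dot I=-\chi(v-\bar v)+O(\varepsilon)$. Put $a_i=t_iw_i$ and $\chi_i=t_i\chi(w_i)$. Multiplying (15) by $L/\varepsilon^2$ and letting $\varepsilon\to0$ yields

$$\tfrac12\langle a_1,\chi_1\rangle+\langle a_2,\chi_1\rangle+\tfrac12\langle a_2,\chi_2\rangle\ge0.\tag{16}$$

Keep the pulse area $a_i$ fixed. For a weak pulse, $t_i\to\infty$, we have $\chi_i\to(\mathbb 1-K_v)a_i$. For a strong pulse, $t_i\to0$, we have $\chi_i\to a_i$, because $\kappa$ is bounded.

Let $e$ be a unit eigenvector of $\mathbb 1-K_v$, with eigenvalue $\mu>0$. A weak pulse $a_1=e$ followed by a strong pulse $a_2=-\mu e$ turns (16) into $\mu(1-\mu)\ge0$. A strong pulse $a_1=e$ followed by a weak pulse $a_2=-e$ turns it into $\mu-1\ge0$. Hence $\mu=1$ for both eigenvalues. Since $K_v$ is symmetric, $K_v=0$, a contradiction. ∎

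*Remark 4:* Weak pulses see the inductance $L_e$, whereas strong pulses saturate the inverter and see $L$. If these differ, the network can charge the smaller inductance and discharge the larger one, and so extract energy. The storage function in (11) is not affected, because $\Theta$ accounts for the dependence on the pulse height.

### D. Current Limitation

The limiter (8) confines $J$, but the physical current $I$ can be larger while the voltage saturates. The next result bounds this excess.

**Theorem 3.** (a) Let $U_0$ be the disc of radius $s$ about the origin. Suppose that $|v(t)|+r\le V<s$ on $[0,T]$. Then, for every passivating controller, the law (9) ensures

$$|I(t)|\le\max\Big(|I(0)|,\ \frac{I_b}{\sqrt{1-V^2/s^2}}\Big),\qquad t\in[0,T].\tag{17}$$

(b) Let $U$ be the disc of radius $s$ about the origin, let $K_v=0$, and let $k_x$ have rank two. Consider any locally Lipschitz law $\dot x=\phi(x,I,v)$, $\sigma=\kappa(x,I,v)\in U$ that is incrementally passive with the storage function (12). Assume that it equals the nominal controller whenever $|I|\le I_0$ and $k(x,I)\in U$.

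If, for some $\hat I>I_0$, the set $\{(x,I):|I|\le\hat I\}$ is invariant under all voltages with $|v|\le V$, then

$$V\le s\sqrt{1-I_0^2/\hat I^2}+\sqrt{2sR\hat I}+R\hat I.\tag{18}$$

*Proof:* (a) Suppose that $|I|\ge I_b/\sqrt{1-V^2/s^2}$. Since $|J|<I_b$, we have $q=2R(J-I)\ne0$. Hence $\sigma_0=-se$, where $e=(I-J)/|I-J|$.

The components of $I$ and $J$ orthogonal to $e$ are equal, and $\langle I,e\rangle>0$. Therefore

$$\langle I,\sigma_0\rangle\le-s\sqrt{|I|^2-I_b^2}\le-V|I|.$$

Equation (1c) now gives $L\,\frac d{dt}|I|\le-R|I|<0$, which proves (17).

(b) Fix $I$ with $|I|=\hat I$, and set $v=-VI/\hat I$. Let $J$ be a point at which a tangent from $I$ touches the circle of radius $I_0$. With $e=(I-J)/|I-J|$, we have

$$\langle I,e\rangle=|I-J|=\sqrt{\hat I^2-I_0^2}.$$

Choose $x$ such that $k(x,J)=-se$, and let $\sigma=\kappa(x,I,v)$. Applying (13) to the states $(x,I,v)$ and $(x,J,v)$ gives $\langle e,\sigma+se\rangle\le R|I-J|\le R\hat I$. Since $|\sigma|\le s$,

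$$|\sigma+se|^2\le2s\langle e,\sigma+se\rangle\le2sR\hat I.$$

Invariance requires $V-R\hat I+\langle I,\sigma\rangle/\hat I\le0$. Writing $\sigma=-se+(\sigma+se)$ in this inequality yields (18). ∎

*Remark 5:* The radius $I_b$ can be taken arbitrarily close to $I_0$. When the resistive drop $R\hat I$ is negligible compared with $s$, both parts of Theorem 3 therefore reduce to

$$(I_0/\hat I)^2+(V/s)^2\le1.$$

This relates the rated current, the peak current and the inverter voltage reserve. Optimality is claimed only for invariant discs and for the class of laws in part (b).

## V. Example

We apply the results to the port-Hamiltonian controller of [1], with equal gains on both axes. Let $\alpha<0$ be its damping gain, $0<\nu\le1$ its proportional gain and $\gamma>0$ its integral gain. The controller is

$$\dot\xi=v-v^*,\qquad u=\Big(Z+\frac\alpha\nu\Big)I+(1-\mu)v+\alpha\gamma\,\xi+u_c,\qquad\mu=\nu+\gamma L.$$

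Thus $K_v=(1-\mu)\mathbb 1$ and $x=\xi+LI/\mu$. The normal form (4) is

$$f=\frac{\alpha\gamma}{\mu}\,x-R_0I+\text{const},\qquad k=v^*+ZI+f,\qquad R_0=\frac{|\alpha|(\mu-\nu\gamma L)}{\nu\mu^2}>0.$$

With $Q=\frac{|\alpha|\gamma}{\mu R_0}\mathbb 1$, the left side of (6) equals $R|\Delta I|^2-|\Delta f|^2/R_0$. Since $f_x$ is Hurwitz, LaSalle's principle gives asymptotic stability with a resistive load. The controller is therefore passivating.

In steady state, the law (9) gives

$$v=v^*-\psi(J)-\frac{Z^\top q}{2R}.$$

A DGU within its limits thus regulates its voltage exactly, even when other DGUs saturate. When only the voltage limit is active, the error $v^*-v$ points along the normal $q$ rotated by $Z^\top$. Axis-wise back-calculation lacks this rotation, which is what Proposition 1(b) exploits.

The simulations in [1] use $\alpha=-5$, $\nu=1$, $\gamma=100$ and $L=1.8$ mH, so that $K_v=-0.18\cdot\mathbb 1$. By Theorem 2, no locally Lipschitz anti-windup scheme that keeps this feedthrough makes the saturating DGU EIP. Theorem 1 nevertheless gives global stability. For a box constraint, it costs a margin of $0.18\,b$ on each axis, and a smaller $b$ narrows the range in which the feedthrough acts linearly.

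Alternatively, one can retune to $\nu=1-\gamma L=0.82$. Then $K_v=0$, no margin is needed, and the saturating DGU is incrementally passive.

## VI. Conclusion

We showed that passivity-based plug-and-play control of ImGs extends to saturating inverters for every passivating linear controller. With monotone loads, at least one of them strongly monotone, a single local anti-windup law gives global asymptotic stability for all connected topologies, line parameters and constant references. Without voltage feedthrough, the law preserves EIP and the full voltage range. With feedthrough, no locally Lipschitz scheme that keeps it can preserve EIP, but Krasovskii passivity still gives global stability with an arbitrarily small reserved margin.

The results concern averaged continuous-time models with synchronized *dq* frames. It remains open whether the margin can be removed for all controllers, and how the law should be adapted to sampling and delays.

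## References

[1] F. Strehle, P. Nahata, A. J. Malan, S. Hohmann, and G. Ferrari-Trecate, "A unified passivity-based framework for control of modular islanded AC microgrids," arXiv:2104.02637, 2021.

[2] P. Nahata and G. Ferrari-Trecate, "Passivity-based voltage and frequency stabilization in AC microgrids," in *Proc. European Control Conf.*, 2019.

[3] A. Gorbunov, Y. Chen, P. Vorobev, J. Ma, and G. Verbic, "Dynamic passivity multipliers for plug-and-play stability certificates of converter-dominated grids," arXiv:2602.09150, 2026.

[4] L. Hallinan and I. Lestas, "Decentralised plug-and-play stability conditions for AC grids—Part I," arXiv:2609.07315, 2026.

[5] L. Huang, V. Häberle, R. Leng, H. Xin, H. Geng, F. Dörfler, and X. He, "Decentralized stability certificates for interoperability in power-electronics-dominated power systems," arXiv:2610.26527, 2026.

[6] D. Zonetti, G. Bergna-Diaz, R. Ortega, and N. Monshizadeh, "PID passivity-based droop control of power converters: Large-signal stability, robustness and performance," arXiv:2101.05047, 2021.

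[7] M. J. Najafirad and S. Welikala, "Dissipativity-based distributed control and communication topology co-design for nonlinear DC microgrids," arXiv:2603.27427, 2026.

[8] B. Rathnayake and S. Geng, "Grid-forming control with assignable voltage regulation guarantees and safety-critical current limiting," arXiv:2603.02975, 2026.

[9] E. F. Mulder, M. V. Kothare, and M. Morari, "Multivariable anti-windup controller synthesis using linear matrix inequalities," *Automatica*, vol. 37, 2001.

[10] G. Grimm, J. Hatfield, I. Postlethwaite, A. R. Teel, M. C. Turner, and L. Zaccarian, "Antiwindup for stable linear systems with input saturation: An LMI-based synthesis," *IEEE Trans. Autom. Control*, vol. 48, 2003.

[11] R. Hanus, M. Kinnaert, and J.-L. Henrotte, "Conditioning technique, a general anti-windup and bumpless transfer method," *Automatica*, vol. 23, 1987.

[12] R. J. Anderson and M. W. Spong, "Bilateral control of teleoperators with time delay," *IEEE Trans. Autom. Control*, vol. 34, 1989.

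[13] G. Niemeyer and J.-J. E. Slotine, "Stable adaptive teleoperation," *IEEE J. Ocean. Eng.*, vol. 16, 1991.

[14] A. D. Paquette and D. M. Divan, "Virtual impedance current limiting for inverters in microgrids with synchronous generators," *IEEE Trans. Ind. Appl.*, vol. 51, 2015.

[15] Y. Kawano, K. C. Kosaraju, and J. M. A. Scherpen, "Krasovskii and shifted passivity-based control," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[16] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

[17] F. Strehle, A. J. Malan, S. Krebs, and S. Hohmann, "Passivity conditions for plug-and-play operation of nonlinear static AC loads," arXiv:2002.05057, 2020.
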